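# On the Hardness of Training Feedforward Circuits on Random and Nearly Orthogonal Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which properties of the input points make a neural network easy to train. First, we show that training is hard on almost every point set. Let $m$ points be drawn independently from the standard Gaussian distribution on $\mathbb R^n$, where $n\ln n\le m\le n^{O(1)}$, and consider any layered threshold architecture with a fixed number $k\ge2$ of nodes in the first hidden layer. It is NP-hard to distinguish labelings which can be loaded without error from labelings which force more than $n^{1-\epsilon}$ errors. The reduction is randomized and chooses only the labels. In particular, the 3-node network is hard to train on Gaussian points, and its failure ratio is hard to approximate within $n^{1-\epsilon}$ there.

Second, we determine how small the pairwise correlation of the points has to be in order to make training the 3-node network tractable. For points of comparable length the critical order is $m^{-1/2}$. Below it every labeling can be loaded in polynomial time, and a constant factor above it even weak approximation is hard. For points of arbitrary length the critical order is $m^{-1+o(1)}$. These results answer a question of DasGupta and Hammer.

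## 1 Introduction

Training a neural network is NP-hard, but the proofs of this fact place the input points with great care. It is natural to suspect that the difficulty lies in these special configurations, and that it disappears for points which are well spread, nearly orthogonal, or random. The purpose of this paper is to show that, for threshold networks, the labels alone can carry the difficulty.

The task we consider is the *loading problem*: given an architecture and a set of labeled points, find weights which classify every point correctly. In its approximate versions, one maximizes the fraction of correct classifications (the *success ratio*), or one compares the number of errors with the least possible number (the *failure ratio*).

Blum and Rivest [5] proved that loading is NP-hard for two hidden threshold nodes and varying input dimension. Bartlett and Ben-David [3] and DasGupta and Hammer [10] obtained hardness of approximation. For the failure ratio of networks with zero thresholds in the first layer, [10] excludes all constant factors and, under a stronger assumption, the factor $2^{\log^{0.5-\epsilon}n}$. Khot and Saket [17] showed that a success ratio of $1/2+\epsilon$ is out of reach for any fixed number of hidden nodes, even if two nodes suffice for a perfect fit. Froese and Hertrich [13] proved hardness for fixed dimension and varying width. All these reductions construct their own points.

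For benign points the picture is different. Intersections of a fixed number of halfspaces can be learned efficiently under uniform and Gaussian distributions [4, 27]; see [26] for proper agnostic learning. Gradient methods have been analyzed for $m$ points with correlation $O(1/m)$ [12]. Lower bounds for noise-free learning of networks under Gaussian inputs concern restricted classes of algorithms [21, 22], or growing networks under cryptographic assumptions [9]. We know of no earlier NP-hardness result for loading a fixed number of nodes on random points.

In the last open problem of [10], DasGupta and Hammer ask which features of an example set are responsible for hardness. They point out that orthogonal points are easy and that a natural input distribution permits efficient learning, and they ask whether a bound on the pairwise correlation is enough for efficient loading. We give two answers. No property shared by an inverse polynomial fraction of Gaussian samples makes loading tractable, once there are $n\ln n$ points. And a bound on the correlation helps only if it decreases with the number of examples, at a rate which we determine.

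The first result rests on overfitting. A node with $n$ inputs can absorb a sharply defined amount of label noise. We supply almost exactly this amount, and we shape the noise so that sharing the remaining capacity among the nodes is an independent set problem. Capacity formulas go back to Cover [8] and Gardner [14]. Their derivation from Gordon's inequality [16] is due to Stojnic [24]; see also [25]. Candès and Sur [7] treat labels which depend on a projection of the input, and Montanari and Zhou [20] use Gordon's inequality for nonconvex constraints on projections. Our contribution is to turn this capacity calculation into an NP-hardness reduction.

The paper is arranged as follows. Section 2 fixes the model. Section 3.1 analyzes one node close to its capacity. Section 3.2 proves the main result, Theorem 8, which gives a gap of $0$ versus $n^{1-\epsilon}$ errors on Gaussian points. Section 3.3 derives the consequences for algorithms and for the failure ratio. Section 4 establishes the critical correlations $\Theta(m^{-1/2})$ and $m^{-1+o(1)}$. Section 5 lists open questions, and the appendix proves two auxiliary lemmas.

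## 2 The Model and Some Notation

Let $H(x)=1$ for $x\ge0$ and $H(x)=0$ otherwise. A threshold node applies $H$ to an affine function of its inputs, its *activation*. In a layered $(n,n_1,\dots,n_h,1)$ $H$-net, the $n$ inputs feed the $n_1$ nodes of the first layer, and every further layer reads only the preceding one.

**Definition 1** A *$k$-net* is a function $F(H(f_1(x)),\dots,H(f_k(x)))$ with affine $f_1,\dots,f_k$ and an arbitrary Boolean function $F$.

Every layered $H$-net with $n_1=k$ computes a $k$-net, and every such architecture can simulate the $(n,k,1)$ architecture.

A training set consists of $m$ examples $(x_i;y_i)\in\mathbb Q^n\times\{0,1\}$. It is *loadable* if some weights for the given architecture make no error. If it is not loadable, the failure ratio of a weight setting is its number of errors divided by the minimum number.

**Definition 2** For $x\in\mathbb R^n$, let $\tilde x$ be obtained by rounding every coordinate down to a multiple of $2^{-n}$. A *Gaussian point set* is a sequence $\tilde x_1,\dots,\tilde x_m$, where the $x_i$ are independent standard Gaussian vectors.

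We write $|x|$ for the Euclidean length, $r_-=\max\{-r,0\}$, $\varphi$ for the standard normal density, and $\xi$ for a standard normal variable. Besides the inequalities of Chernoff and Bernstein [6], we use three standard facts.

**(F1)** For $s\le n$, all singular values of an $s\times n$ standard Gaussian matrix lie in $[\sqrt n-2\sqrt s,\sqrt n+2\sqrt s]$, with probability at least $1-2\mathrm e^{-s/2}$ [11].

**(F2)** By Sauer's lemma, $k$-nets induce at most $2^{2^k}(\mathrm ep/(n+1))^{k(n+1)}$ labelings of $p>n$ points in $\mathbb R^n$.

**(F3)** Suppose that a class of sets has at most $\Pi$ traces on any $2p$ points. With probability at least $1-\delta$ over $p$ independent samples, every set in the class has measure at most twice its empirical frequency plus $4\ln(4\Pi/\delta)/p$ [1].

## 3 Hardness of Loading Gaussian Points

Fix $k\ge2$, $C>1$ and a rational $\epsilon\in(0,1)$, and let $n\ln n\le m\le n^C$. Throughout this section $n$ is sufficiently large, and implied constants depend only on $k,C,\epsilon$. Put

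$$N=2\lfloor n^{\epsilon/50}\rfloor,\quad T=\lfloor nN^{-40}\rfloor,\quad s=NT+1,\quad d=n-s-1,\quad m'=m-s,$$

$$U=nN^{-13},\quad \Delta=nN^{-19},\quad L=(\ln n)^{5/4},\quad \nu=(\ln n)^{-3/4}.$$

We will encode a graph with $N$ vertices, using $T$ points for each vertex. The quantity $U$ is the capacity consumed by one vertex, and $\Delta$ bounds the random fluctuations. Note that

$$n=\Omega(N^{50}),\quad s=\Theta(nN^{-39}),\quad n^{1-\epsilon}=O(nN^{-50}),\quad \ln m=o(L),\quad L=o(\nu^{-2}),$$

and that every fixed power of $\ln n$ is $o(N)$. An event holds *with overwhelming probability* if it fails with probability $\exp(-\Omega(N^{10}))$.

### 3.1 A General Theorem for One Node

**Definition 3** A *blurred halfspace* is specified by

- a position $j\in\{1,\dots,k\}$ and a width $\eta\in(0,1]$,
- a subspace $W\subset\mathbb R^n$ of dimension $s+1$ and a unit vector $a\in W$,
- vectors $z_1,\dots,z_N\in W\cap a^\perp$ of length at most 2, and a graph on $\{1,\dots,N\}$ with edge set $E$.

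Put

$$t(x)=\frac{a\cdot x-j}{\eta},\qquad q(x)=N^{-4}\sum_{uu'\in E}\big((z_u\cdot x)(z_{u'}\cdot x)-z_u\cdot z_{u'}\big),$$

and let $\bar q$ be $q$ clipped to $[-1/2,1/2]$. A point $x$ receives a sign $\gamma\in\{-1,1\}$ as follows. If $|t(x)|>1$, then $\gamma=\operatorname{sgn}t(x)$. In the *band* $|t(x)|\le1$, the sign is $+1$ with probability $(1-t(x)\bar q(x))/2$.

The distribution of the sign depends only on the component of $x$ in $W$. Every affine function has a unique representation

$$f(x)=\beta\,t(x)+\theta+\omega\cdot x,\qquad \omega=w+v,\quad w\in W\cap a^\perp,\quad v\in W^\perp. \tag{1}$$

The part $v$ ranges over $d$ dimensions and is the part available for overfitting. For a standard Gaussian $x$ with sign $\gamma$, define the *energy* of $f$ and its truncated version by

$$\mathcal E(f)=m'\,\mathbf E\,(\gamma f(x))_-^2,\qquad \mathcal E_L(f)=m'\,\mathbf E\min\{(\gamma f(x))_-^2,L\}.$$

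Let $\Phi(\beta,\theta)$ be the value of $\mathcal E(f)$ when $E$ is empty and $|\omega|=1$. It does not depend on $W$, $a$ or the direction of $\omega$. Finally, put

$$Q(w)=\sum_{uu'\in E}(z_u\cdot w)(z_{u'}\cdot w).$$

Roughly speaking, a sample can be fitted by a suitable direction of $v$ exactly when the energy is below $d|v|^2$. We choose the width so that this is barely possible.

**Lemma 4** *Given $j$ and a budget $b\in\{0,N/2\}$, let $\Phi^*=d-(b+N^{-5})U$. In polynomial time one can compute rational numbers $\eta=\Theta(n/m)$, $\beta^*$ and $\theta^*$ such that*

$$\Phi(\beta^*,\theta^*)\le\Phi^*+2,\qquad \Phi(\beta,\theta)\ge\Phi^*-2+c\,n(\beta-\beta^*)^2\quad\text{for all }\beta,\theta,$$

*where $c>0$ is a constant.*

The proof is in the appendix. From now on $\eta$ has this value, so that $m'\eta=\Theta(n)$ and $\eta=o(1)$.

**Lemma 5** *There is a constant $B\ge1$ such that the following holds with $\mathcal B=[1/B,B]\times[-B,B]$.*

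**(a)** *Suppose that $|\omega|\le1$ and $\max\{|\beta|,|\theta|\}>B$, or that $|\omega|=1$ and $\beta<1/B$. Then $\mathcal E_L(f)\ge2n$. In particular, $(\beta^*,\theta^*)\in\mathcal B$.*

**(b)** *If $|\omega|=1$ and $(\beta,\theta)\in\mathcal B$, then both $\mathcal E(f)$ and $\mathcal E_L(f)$ equal*

$$\Phi(\beta,\theta)+\Psi(\beta,\theta)\,Q(w)+O(1),$$

*where $\Psi(\beta,\theta)$ is positive and of order $\Theta(nN^{-4})$.*

**Proof:** The variable $t=t(x)$ has density $\eta\varphi(j+\eta t)$ and is independent of the pair $(\omega\cdot x,q(x))$.

(a) In the first case, $|\beta t+\theta|\ge B/2$ on one of the intervals $[1/2,1]$ and $[-1,-1/2]$. Given such a $t$, with probability at least $1/2$ the term $\omega\cdot x$ vanishes or has the sign of $\beta t+\theta$. Given $x$, the sign $\gamma$ is the opposite one with probability at least $1/4$. Hence $\mathcal E_L(f)=\Omega(n\min\{B^2,L\})$.

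In the second case, $\gamma(\beta t+\theta)\le1$ on one of the intervals $(1,B]$ and $[-B,-1)$. There $\gamma\,\omega\cdot x\le-2$ with constant probability, so $\mathcal E_L(f)=\Omega(n(B-1))$.

For large $n$ the implied constants do not depend on $B$, so a large $B$ gives the bound $2n$. Applying it to the empty graph yields $(\beta^*,\theta^*)\in\mathcal B$, since $\Phi(\beta^*,\theta^*)\le n$.

(b) For $(\beta,\theta)\in\mathcal B$ we have, both inside and outside the band,

$$(\gamma f(x))_-\le\max\{0,\ |\omega\cdot x|+3B-|t|/B\}. \tag{2}$$

Thus $\mathcal E(f)-\mathcal E_L(f)\le m\,\mathrm e^{-\Omega(L)}=o(1)$. The definition of $\gamma$ gives

$$\mathcal E(f)=\Phi(\beta,\theta)+\frac{m'}2\,\mathbf E\big[\mathbf 1_{|t|\le1}\;t\,\bar q(x)\,f(x)|f(x)|\big].$$

We have $q(x)=\bar q(x)$ unless some $|z_u\cdot x|$ exceeds $N/2$, which has probability $\mathrm e^{-\Omega(N^2)}$. By the Cauchy–Schwarz inequality, replacing $\bar q$ by $q$ changes the expression by $o(1)$.

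The second derivative of $r\mapsto r|r|$ is $2\operatorname{sgn}r$. Two Gaussian integrations by parts in $a^\perp$ therefore give

$$\mathbf E\big[q(x)f(x)|f(x)|\ \big|\ t\big]=2N^{-4}Q(w)\,S(\beta t+\theta),\qquad S(r)=\mathbf E\operatorname{sgn}(r+\xi).$$

This proves the formula, with

$$\Psi(\beta,\theta)=N^{-4}m'\eta\int_{-1}^1t\,S(\beta t+\theta)\,\varphi(j+\eta t)\,dt.$$

The integral equals $\varphi(j)\int_0^1t\,(S(\theta+\beta t)-S(\theta-\beta t))\,dt+O(\eta)$. Since $S$ is continuous and strictly increasing, it lies between two positive constants on $\mathcal B$. □

The next lemma is a known consequence of Gordon's inequality; compare [24, 25]. We derive it in the appendix in the form we need.

**Lemma 6** *Let $G\in\mathbb R^{m'\times d}$, $h\in\mathbb R^{m'}$ and $g\in\mathbb R^d$ have independent standard normal entries. Let $\sigma\ge0$ and $K\subset\mathbb R^{m'}$.*

**(a)** *The probability that $Gv\in K$ for some $v$ with $|v|=\sigma$ is at most $2\Pr(\operatorname{dist}(\sigma h,K)\le\sigma|g|)$.*

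**(b)** *If $K$ is nonempty, closed and convex, the probability that $Gv\notin K$ for all $v$ with $|v|\le\sigma$ is at most $2\Pr(\operatorname{dist}(\sigma h,K)>\sigma|g|)$.*

Now draw $m'$ independent Gaussian points $x_i$ with their signs $\gamma_i$. Put $R_0=1/(10\nu)$. For $f$ as in (1), define

$$\operatorname{bad}(f)=\#\{i:\gamma_if(x_i)<-m^{-3}\},\qquad \operatorname{far}(f)=\#\{i:|\omega\cdot x_i|\ge R_0\},$$

$$D(f)=\min\{\mathcal E_L(f),2n\}-d|v|^2.$$

**Theorem 7**

**(i)** *Fix $w\in W\cap a^\perp$ with $Q(w)=0$ and $n|w|^2\le(b+N^{-5}/2)U$. With overwhelming probability there is $v\in W^\perp$ with $|v|\le1$ such that $f(x)=\beta^*t(x)+\theta^*+(w+v)\cdot x$ satisfies $\gamma_if(x_i)\ge1/m$ for all $i$.*

**(ii)** *With overwhelming probability, every $f$ with $0\le\beta\le n$, $|\theta|\le m$ and $|\omega|\le1$ satisfies*

$$D(f)\le L\operatorname{bad}(f)-(k+1)L\operatorname{far}(f)+\Delta.$$

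The negative term in (ii) will prevent one node from profitably correcting the errors of another.

**Proof:** Condition on the signs and on the components of the $x_i$ in $W$. The components in $W^\perp$ then form a standard Gaussian matrix $G$ with $(Gv)_i=v\cdot x_i$. In both parts we apply Lemma 6 conditionally and then average over the conditioning.

(i) Let $\sigma^2=1-|w|^2$ and $\ell_i=\beta^*t(x_i)+\theta^*+w\cdot x_i$. Put

$$K=\{\zeta:\gamma_i(\ell_i+\zeta_i)\ge1/m\text{ for all }i\},\qquad Z_i=(\gamma_i(\ell_i+\sigma h_i))_-^2.$$

Then $\operatorname{dist}(\sigma h,K)\le(\sum_iZ_i)^{1/2}+m^{-1/2}$. The $Z_i$ are independent, and Lemmas 4 and 5(b) give

$$\mathbf E\sum_iZ_i\le\Phi^*+O(1)\le d\sigma^2-N\Delta/2+O(1).$$

By (2), $\mathbf EZ_i^p\le2B\eta\,\mathbf E(|\xi|+3B)^{2p+1}$. Hence $\sum_i\mathbf EZ_i^p\le n\,O(1)^p\,p!$ for all $p\ge2$. By Bernstein's inequality, $\sum_iZ_i$ exceeds its mean by at most $\Delta$, and $|g|^2\ge d-\Delta$, except with probability $\exp(-\Omega(\Delta^2/n))$. In this event $\operatorname{dist}(\sigma h,K)\le\sigma|g|$. Lemma 6(b) proves (i).

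(ii) *Discretization.* Take an $m^{-7}$-net of the set of admissible tuples $(\beta,\theta,w,\sigma)$, where $\sigma=|v|$. It has $\exp(O(s\ln m))$ elements. With overwhelming probability $|x_i|\le2\sqrt n$ for all $i$, and then $|t(x_i)|=O(m)$.

Move a tuple to the nearest element of the net, keeping the direction of $v$. This changes each $f(x_i)$ and each $\omega\cdot x_i$ by at most $m^{-3}$, and it changes $D(f)$ by at most 1. It therefore suffices to prove the inequality for the elements of the net, with $\Delta/2$ in place of $\Delta$, and with $-2m^{-3}$ and $R_0-1$ in the definitions of bad and far.

*One element of the net.* The number $E_0=\min\{\mathcal E_L(f),2n\}$ does not depend on the direction of $v$. Let $\ell_i=\beta t(x_i)+\theta+w\cdot x_i$ and

$$\psi_i(r)=L\,\mathbf 1[\gamma_i(\ell_i+r)<-2m^{-3}]-(k+1)L\,\mathbf 1[\,|w\cdot x_i+r|\ge R_0-1].$$

We have to exclude that $Gv\in K$ for some $v$ of length $\sigma$, where

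$$K=\Big\{\zeta:\sum_i\psi_i(\zeta_i)\le E_0-d\sigma^2-\Delta/2\Big\}.$$

Put $Z_i=\min\{(\gamma_i(\ell_i+\sigma h_i))_-^2,L\}$, and let $J_i$ be the indicator of $|w\cdot x_i+\sigma h_i|>R_0/2$. For every real $r$,

$$\psi_i(r)+(r-\sigma h_i)^2\ge Z_i-4m^{-3}\sqrt L-(k+2)LJ_i. \tag{3}$$

If $J_i=1$, this follows from $Z_i\le L$. If $J_i=0$, there are three cases.

- The second indicator in $\psi_i(r)$ is 1. Then the left side is at least $(R_0/2-1)^2-(k+1)L\ge L$.
- Only the first indicator is 1. Then the left side is at least $L$.
- Both indicators vanish. Then $|r-\sigma h_i|\ge\sqrt{Z_i}-2m^{-3}$, which gives (3).

The $Z_i$ are independent, lie in $[0,L]$, and their means add up to $\mathcal E_L(f)$. The $J_i$ are independent, with means at most $2\mathrm e^{-R_0^2/8}\le1/(3m)$. By Chernoff bounds, except with probability $\exp(-\Omega(\Delta^2/(nL)))$,

$$\sum_iZ_i\ge E_0-\frac\Delta{10},\qquad (k+2)L\sum_iJ_i\le\frac\Delta{10},\qquad |g|^2\le d+\frac\Delta{10}.$$

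Summing (3) then gives $|\zeta-\sigma h|^2\ge d\sigma^2+3\Delta/10-1$ for all $\zeta\in K$. Hence $\operatorname{dist}(\sigma h,K)>\sigma|g|$.

By Lemma 6(a), one element of the net fails with probability $\exp(-\Omega(nN^{-38}/L))$. Since $s\ln m=O(nN^{-39}\ln n)$, a union bound over the net completes the proof. □

### 3.2 Application to Layered Networks

Call a graph with an even number of vertices *half-independent* if it has an independent set containing half of the vertices. Deciding this is NP-hard: pad an instance of the independent set problem [15] with isolated vertices, or with vertices adjacent to all others.

**Theorem 8** *There is a randomized polynomial time algorithm which receives a Gaussian point set $\tilde x_1,\dots,\tilde x_m\in\mathbb Q^n$, where $n\ln n\le m\le n^C$, and a graph $\Gamma$ with an even number of vertices, at most $n^{\epsilon/50}$. It outputs labels $y_1,\dots,y_m$. For large $n$, with probability at least $1-\exp(-n^{\epsilon/10})$ over the points and the random bits, the following holds simultaneously for all $\Gamma$.*

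**(a)** *If $\Gamma$ is half-independent, some $(n,k,1)$ $H$-net classifies all examples correctly.*

**(b)** *Otherwise every $k$-net misclassifies more than $n^{1-\epsilon}$ examples.*

**(c)** *In both cases $y_1=1$, and every $k$-net with at most $n^{1-\epsilon}$ errors maps $\tilde x_1$ to 1.*

**Proof:** Adding disjoint edges does not affect half-independence, so we may assume that $\Gamma$ has $N$ vertices. We prove the assertions for one graph with overwhelming probability. Using the same random bits for all graphs, a union bound over at most $2^{N^2}$ graphs then gives the theorem.

**(1) Construction of the labels:**

We first work with the unrounded points. Call $x_1$ the *anchor*, $x_2,\dots,x_s$ the *probes*, and the other $m'$ points the *bulk*. Divide the indices of the probes into groups $I_1,\dots,I_N$ of size $T$. The anchor gets the label 1, and all probes get the label 0.

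Let $X$ be the matrix with rows $x_1,\dots,x_s$. With overwhelming probability its singular values are $\sqrt n\,(1+O(N^{-19}))$, by (F1), and its first column has length at most $2\sqrt s$. Fix such an $X$. The bulk points remain independent and Gaussian.

Write $X^+=X^t(XX^t)^{-1}$. The projection of $(1,0,\dots,0)$ onto $\ker X$ has length $1-o(1)$. Let $e$ be this projection, normalized to length 1, and let $W$ be the span of $x_1,\dots,x_s,e$.

Choose the budgets $b_1=b_2=N/2$ and $b_j=0$ for $j\ge3$. Lemma 4 provides $\eta_j,\beta_j^*,\theta_j^*$ for position $j$ and budget $b_j$. Put

$$R=\sqrt{U/T}\ge N^{13},\qquad \rho=(\sqrt nN^{-5},R,\dots,R)\in\mathbb R^s,\qquad \kappa=(1,-1,\dots,-1)\in\mathbb R^k.$$

With $\mathbf 1$ denoting the all-ones vector, define

$$c_j=X^+\big(j\mathbf 1+\kappa_j\eta_j\rho/\beta_j^*\big),\qquad a_j=c_j+\sqrt{1-|c_j|^2}\;e,\qquad t_j(x)=\frac{a_j\cdot x-j}{\eta_j}.$$

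Since $|\rho|=O(\sqrt nN^{-5})$, we have $|c_j|=O(N^{-5})$. Thus $a_j$ is a unit vector in $W$, and

$$|a_j-e|=O(N^{-5}),\qquad \beta_j^*\,t_j(x_i)=\kappa_j\rho_i\quad(i\le s). \tag{4}$$

Let $z_u$ be the projection of $(nT)^{-1/2}\sum_{i\in I_u}x_i$ onto $a_1^\perp$. It lies in $W$ and has length at most 2.

We use $k$ blurred halfspaces, with the data $j,\eta_j,W,a_j$. The first has the vectors $z_u$ and the graph $\Gamma$. The others have the empty graph. A bulk point $x_i$ thus receives signs $\gamma_{i1},\dots,\gamma_{ik}$. Its label is $\operatorname{alt}(\gamma_{i1},\dots,\gamma_{ik})$, where

$$\operatorname{alt}(\gamma_1,\dots,\gamma_k)=H\Big(\sum_{j=1}^k(-1)^{j-1}\frac{1+\gamma_j}2-\frac12\Big).$$

A *step pattern* consists of $l$ plus signs followed by $k-l$ minus signs. On such a pattern, alt equals $l\bmod2$. In particular $\operatorname{alt}(\kappa)=1$.

**(2) Finite precision:**

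With overwhelming probability all points have length at most $2\sqrt n$. Near such a configuration, the values $t_j(x_i)$ and $\bar q(x_i)$ are Lipschitz functions of the points, with constants polynomial in $n$. They can therefore be computed from the rounded points within $2^{-n/2}$ in polynomial time.

Generate each random sign by comparing its probability with a uniform number in $[0,1]$, of which the algorithm reads $n$ bits. A computed sign can differ from the ideal one only if $|t_j(x_i)|$ is within $O(2^{-n/2})$ of 1, or the uniform number is that close to the probability. So with overwhelming probability all computed labels are the ideal ones.

**(3) Property (a):**

Fix an independent set of size $N/2$. Assign the probes of its vertices to node 1, and all other probes to node 2. Let $r_j\in\mathbb R^s$ have the entry $-\kappa_j(R+B+1)$ at the probes assigned to node $j$, and 0 elsewhere. Put

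$$w_j=X^+r_j-\frac{c_j\cdot X^+r_j}{\sqrt{1-|c_j|^2}}\;e.$$

Then $w_j\in W\cap a_j^\perp$, $Xw_j=r_j$, and

$$n|w_j|^2=(1+O(N^{-10}))\,b_jT(R+B+1)^2\le(b_j+O(N^{-9}))\,U.$$

Moreover, $z_u\cdot w_1=0$ for every vertex $u$ outside the independent set, so $Q(w_1)=0$. Theorem 7(i) provides functions

$$f_j(x)=\beta_j^*t_j(x)+\theta_j^*+(w_j+v_j)\cdot x$$

with $\gamma_{ij}f_j(x_i)\ge1/m$ on the bulk.

For $i\le s$, equation (4) gives $f_j(x_i)=\kappa_j\rho_i+\theta_j^*+(r_j)_i$. This has absolute value at least 1. Its sign is $-\kappa_j$ if $x_i$ is assigned to node $j$, and $\kappa_j$ otherwise. So the anchor produces the pattern $\kappa$, and each probe produces a step pattern with zero or two plus signs.

The net with activations $f_1,\dots,f_k$ and output function alt is therefore correct on all points. The gradients of the $f_j$ have length $O(m)$, so rounding the points changes no sign. This proves (a).

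**(4) The form of a net with few errors:**

In the rest of the proof, $\mathcal N$ is any $k$-net with at most $n^{1-\epsilon}$ errors. The events we use do not depend on $\mathcal N$.

Let $\mathcal N_0(x)=\operatorname{alt}(\operatorname{sgn}t_1(x),\dots,\operatorname{sgn}t_k(x))$. With overwhelming probability the bands contain $O(n)$ bulk points. Hence $\mathcal N(\tilde x_i)\ne\mathcal N_0(x_i)$ for only $O(n)$ bulk points. Apply (F2) and (F3), with $\delta=\mathrm e^{-n}$, to the sets $\{x:\mathcal N(\tilde x)\ne\mathcal N_0(x)\}$. Rounding a Gaussian point changes the output of a given node with probability at most $\sqrt n\,2^{-n}$. We obtain, for a fresh Gaussian point,

$$\Pr\big(\mathcal N(x)\ne\mathcal N_0(x)\big)=O\Big(\frac nm\ln\frac mn\Big)=o(\nu). \tag{5}$$

Fix $j$ and put $r_0=\nu/(10k^2)$. Let $x'$ be standard Gaussian in $a_j^\perp$, let $r$ be uniform in $[0,r_0]$, and set $x^\pm=x'+(j\pm r)a_j$. Each of $x^+$ and $x^-$ has density $O(1/\nu)$ with respect to the Gaussian measure. By (5), $\mathcal N$ agrees with $\mathcal N_0$ at both points with probability $1-o(1)$. By (4), $\mathcal N_0(x^+)\ne\mathcal N_0(x^-)$ with probability $1-o(1)$.

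Consequently, some node in the first layer of $\mathcal N$ separates $x^+$ from $x^-$ with probability at least $1/(2k)$. Its activation is a nonzero multiple of a function

$$a_j\cdot x-j+\theta'+\omega'\cdot x,\qquad \omega'\perp a_j, \tag{6}$$

and $\Pr(|\theta'+\omega'\cdot x'|\le r_0)\ge1/(2k)$. The bound on the normal density gives $|\omega'|\le2kr_0\le\nu$. Chebyshev's inequality then gives $|\theta'|\le r_0+\sqrt{2k}\,|\omega'|\le\nu$.

The sign of (6) agrees with $\operatorname{sgn}(e\cdot x-j)$ with probability $1-o(1)$. Hence different $j$ yield different nodes, and all $k$ nodes are accounted for. Divide (6) by $\alpha_j=\max\{|\omega'|,\eta_j/n\}\le\nu$ to obtain

$$f_j(x)=\beta_jt_j(x)+\theta_j+\omega_j\cdot x,\qquad \omega_j=w_j+v_j,$$

as in (1). Here $0<\beta_j\le n$, $|\theta_j|\le m$ and $|\omega_j|\le1$, and we have $|\omega_j|=1$ unless $\beta_j=n$.

After renumbering the nodes and absorbing negations into $F$, we can write $\mathcal N=F(o_1,\dots,o_k)$, where $o_j(x)\in\{-1,1\}$ and $o_j(x)f_j(x)\ge0$. Every step pattern occurs with probability $\Omega(1)$. By (5), $F$ agrees with alt on all step patterns.

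**(5) The capacity inequalities and property (c):**

By (4), with overwhelming probability $|(a_j-e)\cdot x_i|\le1/10$ for all $j$ and all bulk points. Let $M=\sum_j\operatorname{far}(f_j)$, and consider a bulk point $x_i$ which is counted in no term of this sum. For every $j$,

$$|\alpha_jf_j(\tilde x_i)-(e\cdot x_i-j)|\le1/5+o(1).$$

At most one $j$ satisfies $|e\cdot x_i-j|<1/2$. For all other $j$, both $o_j(\tilde x_i)$ and $\gamma_{ij}$ equal $\operatorname{sgn}(e\cdot x_i-j)$. So $(o_j(\tilde x_i))_j$ and $(\gamma_{ij})_j$ are step patterns which differ in at most one position. If they differ, the example is misclassified. If they agree, the point is not counted in any $\operatorname{bad}(f_j)$, because rounding changes $f_j$ by less than $m^{-3}$.

Thus $\operatorname{bad}(f_j)\le n^{1-\epsilon}+M$ for every $j$. Write $D_j$ for $D(f_j)$, taken with respect to the $j$-th blurred halfspace. Since $Ln^{1-\epsilon}\le\Delta$, Theorem 7(ii) yields

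$$D_j\le LM+2\Delta,\qquad \sum_jD_j\le-LM+2k\Delta. \tag{7}$$

We next bound $D_j$ from below. If $\mathcal E_L(f_j)\ge2n$, then $D_j\ge n$. Otherwise, Lemma 5(a) shows that $|\omega_j|=1$ and $(\beta_j,\theta_j)\in\mathcal B$. Then $|v_j|^2=1-|w_j|^2$, and Lemmas 4 and 5(b) give

$$D_j\ge d|w_j|^2+\Psi_jQ_j(w_j)+c\,n(\beta_j-\beta_j^*)^2-(b_j+N^{-5})U-O(1). \tag{8}$$

Here $\Psi_j=\Theta(nN^{-4})$, $Q_j=0$ for $j\ge2$, and $|Q_1(w_1)|\le2N^2|w_1|^2$. The first two terms of (8) therefore add up to at least $n|w_j|^2/2$.

In either case $D_j\ge-NU$. By (7), every $D_j$ is then at most $O(NU)=O(nN^{-12})$. Hence (8) holds for all $j$, and

$$|w_j|=O(N^{-6}),\qquad |\beta_j-\beta_j^*|=O(N^{-6}).$$

For $i\le s$ we have $v_j\cdot x_i=0$ and $|\theta_j|\le B=O(N^{-6}\rho_i)$. So (4) gives

$$\kappa_jf_j(\tilde x_i)=(1+O(N^{-6}))\,\rho_i+\kappa_j\,w_j\cdot x_i. \tag{9}$$

At the anchor, $|w_j\cdot x_1|=O(\sqrt nN^{-6})=o(\rho_1)$. The anchor therefore produces the pattern $\kappa$ and the output 1. This proves (c).

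**(6) Property (b):**

We extract a large independent set from $\mathcal N$. For a probe $x_i$ put $p_{ji}=-\kappa_j\,w_j\cdot x_i/R$. Say that node $j$ *moves* the probe if $o_j(\tilde x_i)\ne\kappa_j$. By (9), this requires $p_{ji}\ge1-O(N^{-6})$. A probe moved by no node is misclassified, so there are only $O(TN^{-10})$ such probes.

The bounds on the singular values of $X$ and on $|w_j|$ give

$$\frac{d|w_j|^2}U\ge\frac1T\sum_{i=2}^sp_{ji}^2-O(N^{-18}). \tag{10}$$

Let $\pi_u\in[0,1]$ be the fraction of the probes in $I_u$ which node 1 moves. The other nodes together move at least $T(N-\sum_u\pi_u-O(N^{-10}))$ probes, and their budgets add up to $N/2$. By (8) and (10),

$$\frac1U\sum_{j\ge2}D_j\ge\frac N2-\sum_u\pi_u-O(N^{-5}). \tag{11}$$

For node 1, write $p_{1i}=\chi_i+\delta_i$, where $\chi_i\in\{0,1\}$ indicates whether it moves $x_i$. Then $p_{1i}^2\ge\chi_i+\delta_i^2-O(N^{-6})$. Let $\bar\delta_u$ be the mean of $\delta_i$ over $I_u$. By convexity,

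$$\frac1T\sum_ip_{1i}^2\ge\sum_u\pi_u+|\bar\delta|^2-O(N^{-5}).$$

Furthermore, $z_u\cdot w_1=-\sqrt{U/n}\,(\pi_u+\bar\delta_u)$. With $\lambda=\Psi_1/n=\Theta(N^{-4})$, this gives

$$\frac{\Psi_1Q_1(w_1)}U=\lambda\sum_{uu'\in E}(\pi_u+\bar\delta_u)(\pi_{u'}+\bar\delta_{u'})\ge\lambda\sum_{uu'\in E}\pi_u\pi_{u'}-\lambda N^{3/2}|\bar\delta|-\lambda N|\bar\delta|^2.$$

Since $(1-\lambda N)|\bar\delta|^2-\lambda N^{3/2}|\bar\delta|\ge-\lambda^2N^3$ and $\lambda^2N^3=O(N^{-5})$, inequalities (8) and (10) yield

$$\frac{D_1}U\ge\sum_u\pi_u-\frac N2+\lambda\sum_{uu'\in E}\pi_u\pi_{u'}-O(N^{-5}). \tag{12}$$

Add (11) and (12), and use the second inequality of (7) with $\Delta/U=N^{-6}$. We obtain

$$\lambda\sum_{uu'\in E}\pi_u\pi_{u'}+\frac{LM}U=O(N^{-5}).$$

Both terms are nonnegative. Hence $\sum_{uu'\in E}\pi_u\pi_{u'}=O(1/N)$, and the first inequality of (7) gives $D_j/U\le O(N^{-5})$ for every $j$. By (11), $\sum_u\pi_u\ge N/2-O(N^{-5})$.

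Select each vertex $u$ independently with probability $\pi_u$, and delete one endpoint of every edge inside the selection. The result is an independent set of expected size at least

$$\sum_u\pi_u-\sum_{uu'\in E}\pi_u\pi_{u'}>N/2-1.$$

So $\Gamma$ is half-independent, which proves (b). □

### 3.3 Consequences for Loading and the Failure Ratio

**Corollary 9** *Consider the layered $(n,k,n_2,\dots,n_h,1)$ $H$-architecture, with $k\ge2$ and the later layers fixed. For each large $n$, let $n\ln n\le m\le n^C$, and let $\mathcal X_n$ be any collection of point sets which contains a Gaussian point set of size $m$ with probability at least $n^{-C}$. Unless NP = RP, no randomized polynomial time algorithm achieves either of the following, with probability at least $1/2$, on all point sets in $\mathcal X_n$:*

**(a)** *for every loadable labeling, to find weights with at most $n^{1-\epsilon}$ errors;*

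**(b)** *for every labeling which is not loadable, to find weights with failure ratio at most $n^{1-\epsilon}$.*

**Proof:** Given a graph, choose $n$ polynomially large and use Theorem 8 with $\epsilon/2$ in place of $\epsilon$. Try every $m$ in the permitted range. Sample a Gaussian point set, which is possible up to exponentially small statistical error, and compute its labels. In case (a), run the supposed algorithm on this training set. In case (b), first change $y_1$ to 0. Accept if the returned net makes at most $n^{1-\epsilon/2}$ errors on the unchanged labels.

If the graph is not half-independent, Theorem 8(b) shows that we accept with probability $\exp(-n^{\Omega(1)})$.

Suppose that it is half-independent, that the conclusions of Theorem 8 hold, and that the point set lies in $\mathcal X_n$. In case (a) we accept with probability at least $1/2$. In case (b), parts (a) and (c) of Theorem 8 show that the minimum number of errors for the changed labeling is exactly 1. A successful run therefore makes at most $n^{1-\epsilon}+1$ errors on the unchanged labels, and again we accept with probability at least $1/2$.

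Polynomially many repetitions give NP $\subseteq$ BPP, and hence NP = RP. □

The collection $\mathcal X_n$ may impose general position, small correlations, a well conditioned covariance matrix, or any other property typical of Gaussian samples. Some lower bound on $m$ is necessary: for $m\le n$ the points are linearly independent with high probability, and one node loads every labeling.

Preprocessing the points does not help either. For almost every point set, one choice of the random bits in Theorem 8 works for all graphs. Fix such a point set for each $n$. Circuits of polynomial size which decide the loadability of its labelings would imply NP $\subseteq$ P/poly.

These statements are consistent with the algorithms in [4, 26, 27]. There the rule which generates the labels is fixed before the points are drawn, and a small fraction of errors is allowed. In Theorem 8 the labels depend on the sample, and the difficulty lies in removing the last $n^{1-\epsilon}$ errors.

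## 4 Hardness of Loading Points with Limited Correlation

**Definition 10** The *correlation* of a training set with nonzero points is

$$\mu=\max_{i\ne l}\frac{|x_i\cdot x_l|}{|x_i|\,|x_l|}.$$

The set is *balanced* if $1\le|x_i|\le2$ for all $i$.

A rescaled Gaussian point set with $m=\lceil n\ln n\rceil$ is balanced and has $\mu=O(\ln m/\sqrt m)$, with high probability. So Corollary 9 already shows that no positive constant bound on $\mu$ makes loading tractable. We now locate the critical correlation.

### 4.1 Points of comparable length

We use two published results.

**Theorem 11** [23, 2, 19] *There is a constant $K_0$ such that every matrix $A\in[-1,1]^{m\times m}$ admits $\sigma\in\{-1,1\}^m$ with $\|A\sigma\|_\infty\le K_0\sqrt m$. For rational $A$, such a vector can be found in randomized polynomial time.*

**Theorem 12** [17] *Fix $k\ge2$ and $\epsilon>0$. Unless NP = RP, no randomized polynomial time algorithm finds a $k$-net with success ratio at least $1/2+\epsilon$ on every training set which is consistent with an intersection of two halfspaces.*

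**Theorem 13**

**(a)** *There is a constant $c>0$ such that every balanced training set with $\mu\le c/\sqrt m$ can be loaded onto the $(n,2,1)$ $H$-net in randomized polynomial time.*

**(b)** *For every $k\ge2$ and $\epsilon>0$ there is a constant $K$ such that Theorem 12 remains true for balanced training sets with $\mu\le K/\sqrt m$.*

**Proof:** (a) Let $c<1/(8K_0)$. Put $A_{il}=x_i\cdot x_l$ if $l\ne i$ and $y_l=0$, and $A_{il}=0$ otherwise. The entries have absolute value at most $4c/\sqrt m$, so Theorem 11 gives signs with $\|A\sigma\|_\infty<1/2$.

Let $w=\sum_{l:\,y_l=0}\sigma_lx_l$. For a positive example, $|w\cdot x_i|=|(A\sigma)_i|<1/2$. For a negative example, $|w\cdot x_i|\ge|x_i|^2-|(A\sigma)_i|>1/2$. Hence the conjunction of $H(1/2+w\cdot x)$ and $H(1/2-w\cdot x)$ makes no error.

(b) Let $P_0$ be an instance of Theorem 12 in dimension $n_0$. Let $A$ be a large integer constant, and let $q$ be the least power of 4 with $q\ge\max\{n_0,A\}$. The $q^2$ rational unit vectors

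$$q^{-1/2}\big((-1)^{\operatorname{Tr}(\alpha x+\beta x^3)}\big)_{x\in\mathbb F_q},\qquad \alpha,\beta\in\mathbb F_q,$$

have pairwise inner products of absolute value at most $2/\sqrt q$, by Weil's bound on character sums [18, Theorem 5.38]. Choose $m=Aq$ of them, say $g_1,\dots,g_m$.

Scale the points of $P_0$ to length at most $q^{-1/2}$. Draw $(z_i;y_i)$ independently and uniformly from $P_0$, and form the set $P$ of examples $((z_i,g_i);y_i)$. It is balanced, it is consistent with an intersection of two halfspaces, and $\mu\le3/\sqrt q=3\sqrt A/\sqrt m$.

For a fixed $k$-net $\mathcal N$, the expected success ratio on $P$ is the average over $i$ of the success ratios of the $k$-nets $\mathcal N(\cdot,g_i)$ on $P_0$. By (F2), $k$-nets induce at most $\Pi=\exp(O(q\ln A))$ labelings of $m$ points. Symmetrization [6] requires only independence of the examples. It bounds the expected maximum, over all $\mathcal N$, of the deviation of the success ratio from its mean by

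$$2\sqrt{2\ln(2\Pi)/m}=O\big(\sqrt{\ln A/A}\big).$$

For large $A$, all deviations are therefore at most $\epsilon/2$ with probability at least $3/4$. In that event, a $k$-net with success ratio $1/2+\epsilon$ on $P$ has a restriction $\mathcal N(\cdot,g_i)$ with success ratio at least $1/2+\epsilon/2$ on $P_0$. We find it by trying all $i$. Theorem 12 now gives (b), with $K=3\sqrt A$. □

### 4.2 Points of arbitrary length

The question in [10] places no restriction on the lengths of the points. In that setting the critical exponent changes from $1/2$ to 1.

**Theorem 14** *Every training set with $\mu<1/(m-1)$ can be loaded onto a single node in polynomial time. For every $\epsilon>0$, deciding loadability for the $(n,2,1)$ $H$-net is NP-hard on training sets with $\mu\le m^{-1+\epsilon}$.*

**Proof:** If $\mu<1/(m-1)$, the Gram matrix of the normalized points is strictly diagonally dominant. So the points are linearly independent, and we can solve $w\cdot x_i=2y_i-1$.

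For hardness we modify the reduction of [5] from set splitting. Given nonempty sets $S_1,\dots,S_p\subset\{1,\dots,r\}$, it is NP-hard to decide whether there is a partition $V_1,V_2$ of $\{1,\dots,r\}$ such that every set meets both parts [15].

Start with orthonormal vectors $e_0,\dots,e_r$ and an even number $\ell\ge r$. A *cloud* around a point $z$ uses a new block of $\ell$ coordinates. It consists of the points $z+u_1,\dots,z+u_\ell$, where $u_i$ has the entry $\ell-1$ at position $i$ of this block and $-1$ at its other positions. The centroid of the cloud is $z$. The training set consists of

- the negative points $e_1,\dots,e_r$ and the positive point $e_0$,
- positive clouds around the origin and around $\sum_{i\in S}e_i$ for each given set $S$,
- a negative cloud around $e_0$.

We have $|u_i|^2=\ell^2-\ell$, and $u_i\cdot u_{i'}=-\ell$ for $i\ne i'$ within a block. Inner products of centroids lie in $[0,r]$. It follows that $\mu\le1/(\ell-1)$. Since $m\le(p+4)\ell$, a polynomially large $\ell$ ensures $\mu\le m^{-1+\epsilon}$.

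Given a splitting, let hidden node $j\in\{1,2\}$ have constant term $1/2$, weight $-1$ on $V_j$, and weight $r$ on the other part. On the block of the negative cloud its weights are $(-1)^{i+j}$, for $i=1,\dots,\ell$. All remaining weights are 0. The conjunction of the two nodes classifies every example correctly.

Conversely, suppose that some net makes no error. Its output node cannot compute the parity of two bits or its negation. So the positive or the negative region is an intersection of at most two halfspaces, each open or closed. The negative region is not convex, because $e_0$ is the centroid of a negative cloud. Hence the positive region is such an intersection, and it contains the centroids of all positive clouds.

Put $i$ into $V_1$ if the first halfspace excludes $e_i$, and into $V_2$ otherwise. A halfspace which contains the origin and excludes all $e_i$ with $i\in S$ also excludes their sum. So every given set meets both parts. □

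## 5 Conclusion and open questions

For layered threshold networks with a fixed number $k\ge2$ of nodes in the first hidden layer, hard instances of the loading problem do not need special points. Almost every Gaussian sample of polynomial size at least $n\ln n$ supports them, with a gap of $n^{1-\epsilon}$ errors. Small correlation makes the 3-node network tractable at the scale $m^{-1/2}$ for points of comparable length, and only at the scale $m^{-1+o(1)}$ in general.

The following questions are not settled by our proofs.

1. Does Theorem 8 hold for $m=Kn$ with a large constant $K$? We use the growth of $m/n$ to keep the nodes from correcting each other's errors.
2. Does it hold for sigmoidal, semilinear or rectified linear activations? The decision boundary can then bend inside a band, which may add capacity.
3. Does it hold for uniformly random binary points? Our argument uses that the components of a point in $W$ and in $W^\perp$ are independent.
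4. What is the complexity of exact loading if the labels of the Gaussian points come from a network which is fixed in advance?

## APPENDIX

**Proof of Lemma 4:** For the empty graph, the signs in the band are uniform. The band therefore contributes

$$\frac{m'\eta}2\int_{-1}^1\big(1+(\beta t+\theta)^2\big)\varphi(j+\eta t)\,dt$$

to $\Phi(\beta,\theta)$. The remaining contribution is nonnegative and convex in $(\beta,\theta)$. So, uniformly for $0<\eta\le1$, the function $\Phi$ is strongly convex with modulus $\Omega(m'\eta)$, and

$$\Phi(\beta,\theta)=\Omega\big(m'\eta(1+\beta^2+\theta^2)\big).$$

Since the density of $t$ is at most $\eta$, we also have

$$\Phi(1,0)\le m'\eta\Big(2+2\int_1^\infty\mathbf E(t+\xi)_-^2\,dt\Big)=O(m'\eta).$$

Hence $\min\Phi=\Theta(m'\eta)$, and the minimizer lies in a square independent of $n$ and $\eta$.

We have $\Phi^*=(1-o(1))n$. Thus there are positive constants $c_1<c_2$ such that $\min\Phi$ is below $\Phi^*$ for $\eta=c_1n/m$ and above it for $\eta=c_2n/m$. On this range of $\eta$ and on the square, $\Phi$ is Lipschitz in $(\eta,\beta,\theta)$ with a constant polynomial in $n$. It is an explicit two-dimensional Gaussian integral, so truncation and Riemann sums evaluate it within $1/10$ in polynomial time.

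By the intermediate value theorem, a search over a polynomially fine grid finds $\eta$ with $|\min\Phi-\Phi^*|\le1$. It also finds a point $p^*=(\beta^*,\theta^*)$ with $\Phi(p^*)\le\min\Phi+1$. This gives the first inequality.

Let $p^0$ be the exact minimizer. Strong convexity gives $\Phi(p)\ge\min\Phi+2cn|p-p^0|^2$ for a constant $c>0$. In particular, $2cn|p^*-p^0|^2\le1$. Using $2|p-p^0|^2\ge|p-p^*|^2-2|p^*-p^0|^2$, we obtain

$$\Phi(p)\ge\Phi^*-2+cn|p-p^*|^2.$$

This gives the second inequality. □

**Proof of Lemma 6:** The case $\sigma=0$ is immediate, and otherwise we may scale to $\sigma=1$. We use Gordon's comparison theorem [16] in the following standard form; see [25]. For finite families of unit vectors $v_a\in\mathbb R^d$ and $u_b\in\mathbb R^{m'}$, arbitrary reals $\psi_{ab}$, and a standard normal $\xi$ independent of $G$,

$$\Pr\Big(\min_a\max_b\,(u_b\cdot Gv_a+\xi+\psi_{ab})<0\Big)\le\Pr\Big(\min_a\max_b\,(u_b\cdot h+v_a\cdot g+\psi_{ab})<0\Big).$$

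Since a constant may be added to all $\psi_{ab}$, this is a statement of stochastic domination, which is preserved under pointwise limits. So the inner index may range over the whole unit sphere if $\psi$ is continuous in it, and the outer index may range over a countable set. By transposition, the roles of $u$ and $v$ may be exchanged.

(a) Let the outer index range over a countable dense set of pairs $(v,\zeta)$ with $|v|=1$ and $\zeta\in K$. Take $\psi=-u\cdot\zeta-\delta$, where $\delta>0$. The two inner maxima are

$$|Gv-\zeta|+\xi-\delta\qquad\text{and}\qquad |h-\zeta|+v\cdot g-\delta.$$

The event on the left occurs whenever $\xi\le0$ and some unit vector has $Gv\in K$. The event on the right implies $\operatorname{dist}(h,K)<|g|+\delta$. Since $\Pr(\xi\le0)=1/2$, letting $\delta\to0$ gives (a).

(b) Put $\psi(u)=\sup_{\zeta\in K}u\cdot\zeta$. The image of the unit ball under $G$ is compact and convex. If it misses $K$, strict separation provides a unit vector $u$ with $|G^tu|+\psi(u)<0$.

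Let the outer index range over a countable dense subset of $\{(u,\psi(u)):|u|=1,\ \psi(u)<\infty\}$, and maximize over unit vectors $v$. As in (a), the probability that a separating vector exists is at most twice the probability that $|g|+u\cdot h+\psi(u)<0$ for some unit vector $u$. The latter inequality implies

$$\operatorname{dist}(-h,K)\ge-u\cdot h-\psi(u)>|g|.$$

Since $h$ and $-h$ have the same distribution, (b) follows. □
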